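\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\polylog}{\operatorname{polylog}}
\renewcommand{\epsilon}{\varepsilon}

\title{\Large\bf A Quantum Gauss--Markov Theorem\\ for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

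\begin{document}
\maketitle

\begin{abstract}
Quantum linear system solvers encode the solution of a well-conditioned least-squares problem in a quantum state using polylogarithmically many queries to the responses. We determine the best that comparably fast algorithms can achieve for other regression models on typical data. Consider a generalized linear model with $n$ coefficients and a smooth log-concave likelihood, such as the logistic, probit, Huber or Gaussian one. Suppose that the design is known, has bounded norm, and has unit rows whose entries and pairwise inner products are $\tO(n^{-1/2})$, as random designs with $O(n)$ rows do. Suppose also that the signal has independent standardized coordinates with zero third and bounded fourth moments. We prove that one explicit weighted ridge regression is optimal. Its expected fidelity with the signal is reached, up to any constant error, with $\polylog n$ queries, whereas exceeding it by any constant takes $\tOm(n^{1/3})$ quantum queries. For Huber and probit models on an explicit design we give a matching $\tO(n^{1/3})$-query algorithm. As an application, there are standard random compressed sensing instances on which even a small constant fidelity with the Lasso solution requires $\tOm(n^{1/3})$ queries. The proof rests on a linear response theorem and an invariance principle for quantum query algorithms.
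\end{abstract}

\section{Introduction}

Least squares was one of the first statistical problems to be attacked with quantum linear algebra. Given suitable access to a well-conditioned design, the algorithm of \citet{hhl} and its descendants prepare a state proportional to the fitted coefficients in time polylogarithmic in the size of the data \citep{wbl,cgj}. Statisticians, however, often have good reasons to avoid least squares. They use the logistic loss for binary labels, the Huber loss for non-Gaussian noise, and the Lasso for sparse signals.

\citet{liuji} asked how far quantum advantages reach into this wider family. Using sparsification, they obtained a quadratic speedup in the number of samples for many losses, at a cost polynomial in the number $n$ of coefficients. This leaves open the exponential speedups that first drew attention to quantum regression. Known algorithms of that kind typically change the objective: the support vector machine of \citet{rml}, for example, replaces the hinge loss by a square. Generic methods for applying a nonlinear function to amplitudes cost about $\sqrt n$ on spread-out vectors \citep{gmf}. Lower bounds are known for Lasso and ridge with a classical output \citep{chendewolf} and for specially constructed convex functions \citep{gkns}. They do not exclude a fast algorithm that outputs a state and succeeds on typical data. Nor do they exclude one that minimizes no standard objective but still estimates better than least squares. We therefore ask:

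\begin{center}
\textit{Among all quantum algorithms that are about as fast as a linear system solver,\\ which one fits a given regression model best?}
\end{center}

We answer this question for incoherent designs and smooth convex losses. The Gauss--Markov theorem singles out least squares among linear unbiased estimators. Our theorem singles out a weighted ridge regression among all estimators that make few quantum queries, with no assumption of linearity.

We use the statistical formulation of a generalized linear model (GLM). A known design $A\in\RR^{m\times n}$ has rows $a_1,\dots,a_m$, and a signal $x\in\RR^n$ is drawn from a known prior. Given $x$, the responses $b_1,\dots,b_m\in\RR$ are independent, and $b_i$ has density
\begin{equation}\label{eq:model}
p_i(\beta\mid z_i)=e^{-f_i(z_i,\beta)},\qquad z_i=\ip{a_i}{x},
\end{equation}
with respect to a $\sigma$-finite measure $\nu_i$. Here $p_i(\cdot\mid t)$ is a probability density for every $t\in\RR$, and $f_i$ is the loss. An algorithm makes quantum queries to $b$ and outputs a density matrix $\rho(b)$ on $\mathbb C^n$. Its \emph{overlap} with the signal is
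\[
\Phi:=\frac1n\,\EE\bigl[x^\top\rho(b)\,x\bigr].
\]
For our priors $\|x\|^2/n$ concentrates around $1$, so $\Phi$ is, up to a vanishing error, the expected fidelity of the output with $x/\|x\|$. We charge only for queries to $b$. The lower bounds therefore hold however $A$ is stored or preprocessed.

\subsection{Our results}

\begin{definition}[Regular Models]\label{def:regular}
Let $B\ge3$ and $n^{-1/2}\le\eta\le1$. A GLM is \emph{$(B,\eta)$-regular} if the following hold.
\begin{enumerate}
\item (Design) The rows are unit vectors, $\|A\|\le B$, and $|\ip{a_i}{a_l}|\le\eta$ for $i\ne l$.
\item (Losses) Each $f_i(\cdot,\beta)$ is convex and has a $B$-Lipschitz derivative.
\item (Signal) The $x_j$ are independent, with $\EE x_j=0$, $\EE x_j^2=1$ and $\EE x_j^4\le B$. At least one of the following holds: (a) $x$ is Gaussian; (b) all $\EE x_j^3$ vanish and $\max_{i,j}|A_{ij}|\le\eta$; (c) $\max_{i,j}|A_{ij}|\le\eta^{3/2}$.
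\end{enumerate}
\end{definition}

For example, $m=O(n)$ independent uniformly random unit rows satisfy the conditions on $A$ with high probability, with $B=O(1)$ and, in cases (a) and (b), $\eta=O(\sqrt{\log n/n})$. The condition on losses covers the squared, logistic, probit and Huber losses. It also covers the $\gamma_p$ losses studied by \citet{liuji} for $1\le p\le2$, which equal $pt^2/2$ for residuals $|t|\le1$ and $|t|^p-1+p/2$ otherwise.

The optimal estimator comes from one-dimensional calculations. Let $\mu_i(\beta)$ and $v_i(\beta)$ be the mean and variance of the probability density
\begin{equation}\label{eq:pi}
\pi_{i,\beta}(t)\propto e^{-t^2/2-f_i(t,\beta)}.
\end{equation}
Put $w_i=1/v_i(b_i)-1$, $g_i=\mu_i(b_i)/v_i(b_i)$ and $W=\diag(w)$. Define
\begin{equation}\label{eq:ridge}
\widehat x:=(I+A^\top WA)^{-1}A^\top g,
\qquad
\Phi^\star:=\frac1n\,\EE_\gamma\|\widehat x\|^2,
\end{equation}
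where $\EE_\gamma$ refers to the same model with a standard Gaussian signal. The weights lie in $[0,B]$, so $\widehat x$ is a weighted ridge estimate. It coincides with the first parallel step of expectation propagation \citep{minka}. Our main result is its optimality.\footnote{Throughout, $\tO$ and $\tOm$ suppress factors polynomial in $B$, $\log n$ and $1/\epsilon$.}

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
In every $(B,\eta)$-regular model, a quantum algorithm that prepares $\widehat x$ with $\tO(1)$ queries has overlap at least $\Phi^\star-\epsilon-\tO(\eta)$. Every quantum algorithm with $T\ge1$ queries has overlap at most
\[
\Phi^\star+\epsilon+\tO(\eta T^{3/2}).
\]
\end{theorem}

For constant $B$ and $\eta=\tO(n^{-1/2})$, the best achievable overlap therefore stays flat from polylogarithmically many queries up to about $n^{1/3}$. In this range the prior matters only through its mean and variance, so sparsity cannot be exploited. For skewed priors on random designs, case (c) gives the same conclusion up to about $n^{2/9}$ queries. We do not claim that $2/9$ is optimal. The exponent $1/3$ is: Theorem~\ref{thm:tight} beats $\Phi^\star$ with $\tO(n^{1/3})$ queries on an explicit design. Table~\ref{tab:results} lists the consequences.

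\begin{table}[htb]
\centering
\caption{Query complexity for regular models with constant $B$ and $\eta=\tO(n^{-1/2})$. Reaching and beating $\Phi^\star$ refer to a small constant margin. Upper bounds marked $\dagger$ are for the model of Theorem~\ref{thm:tight}, in which half of the rows have the listed loss.}\label{tab:results}
\medskip
\small
\begin{tabular}{llcc}
\toprule
\textbf{Model} & \textbf{Optimal fast estimator} & \textbf{Reaching $\Phi^\star$} & \textbf{Beating $\Phi^\star$}\\
\midrule
Sparse linear (Lasso) & ridge & $\tO(1)$ & $\tOm(n^{1/3})$\\
Logistic & ridge on the labels & $\tO(1)$ & $\tOm(n^{1/3})$\\
Probit & ridge on the labels & $\tO(1)$ & $\tOm(n^{1/3})$, $\tO(n^{1/3})^\dagger$\\
Huber, $\gamma_p$ ($1\le p<2$) & weighted ridge & $\tO(1)$ & $\tOm(n^{1/3})$, $\tO(n^{1/3})^\dagger$\\
\bottomrule
\end{tabular}
\end{table}

The price of speed can be almost all of the fidelity. In Corollary~\ref{cor:lasso}, the Lasso has fidelity at least $1-\delta$ with the signal, while fast quantum algorithms stay below $3\delta$. Some incoherence is necessary, since for $A=I$ one query suffices to apply a nonlinear denoiser to all coordinates in superposition.

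The closest classical analogue is the theorem of \citet{cmw} that message passing is optimal among first-order methods for random GLMs. Our limit can be strictly lower than what such methods achieve. It also does not follow from a bound on polynomial degree alone: in Theorem~\ref{thm:tight}, a constant-degree estimator beats $\Phi^\star$.

\subsection{Techniques}

\paragraph{Smooth purification.}
We purify the noise in the responses and work in a basis that moves with $z=Ax$. A query then becomes a smooth unitary function of $z$. This is a parameter-dependent form of the compressed oracle of \citet{zhandry}, which \citet{hm} developed for general product distributions. The squared gradient of the purified state is only $\tO(T)$, rather than $T^2$. A similar effect of noise is familiar in quantum metrology \citep{dkg}.

\paragraph{Linear response.}
Fix $b_i$ and move the signal by one unit along $a_i$. Every other coordinate of $z$ moves by at most $\eta$. We show that the second derivatives of the state in these $m$ directions have total Euclidean norm $\tO(\eta T^{3/2})$. Thus, given $b_i$, the algorithm responds almost affinely to $z_i$. In Gaussian integration by parts, we may then replace the derivative of each loss by its best affine approximation. This yields the normal equations of \eqref{eq:ridge}.

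\paragraph{Quantum invariance principle.}
To pass to other priors, we take the multilinear part of the Gaussian purification and evaluate it at a non-Gaussian signal. The idea is related to the invariance principle of \citet{moo} and to negative-weight adversary matrices \citep{hls,br}. We prove that this operation almost commutes with each query, using a sampling formula from the theory of operator Lipschitz functions \citep{ap}. The error is again $\tO(\eta T^{3/2})$.

\paragraph{Squaring amplitudes.}
For the matching algorithm, we run the collision search of \citet{bht} coherently and uncompute its table of samples. This squares the amplitudes of a flat real state with $\tO(n^{1/3})$ queries.

\section{Preliminaries}

\paragraph{Notations.}
We write $\|\cdot\|$ for Hilbert space and operator norms, $\circ$ for the entrywise product, and $\gamma$ for the standard Gaussian law. We assume $n\ge3$ and $T\ge1$. In a regular model, $m=\|A\|_F^2\le B^2n$. The \emph{score} is $s_i(t,\beta)=-\partial_tf_i(t,\beta)$. The Hartley matrix
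\[
H_{lj}=n^{-1/2}\bigl(\cos(2\pi lj/n)+\sin(2\pi lj/n)\bigr)
\]
is orthogonal, with entries at most $\sqrt{2/n}$ in absolute value.

\paragraph{Quantum computational model.}
An algorithm acts on a finite-dimensional space. It alternates unitaries that do not depend on $b$ with queries $\sum_i\ket i\bra i\otimes U_i(b_i)$. The measurable unitary-valued functions $U_i$ are arbitrary and may change from query to query. This includes the usual oracle at any precision, its inverse and its controlled version. Measurements are deferred to the end.

A real matrix $L(b)$ is \emph{block-encoded} by a circuit if it is a fixed submatrix of the circuit's unitary. A fixed contraction needs no queries. A diagonal matrix whose $i$-th entry is a function of $b_i$ with values in $[-1,1]$ needs one. Block-encodings are closed under transposes, products, and linear combinations whose coefficients have absolute sum at most one; the query counts at most add \citep{gslw}.

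\paragraph{Log-concave densities.}
If $\pi\propto e^{-t^2/2-f(t)}$ with $f$ convex, then $\Var_\pi h\le\EE_\pi|h'|^2$ for every locally Lipschitz $h$ \citep{bl}. We use this through the following lemma.

\begin{lemma}\label{lem:scalar}
In a regular model, fix $i$ and $b_i=\beta$, and let $\pi=\pi_{i,\beta}$.
\begin{enumerate}
\item We have $0\le w_i\le B$. The function $r_i(t,\beta)=s_i(t,\beta)+w_it-g_i$ is orthogonal to all affine functions in $L^2(\pi)$, and $\EE_\pi r_i^2\le1+B$.
\item If $h'$ is locally Lipschitz, then $h$ is within distance $(\EE_\pi|h''|^2)^{1/2}$ of an affine function in $L^2(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q(t)=t-s_i(t,\beta)$. Integration by parts gives $\EE_\pi[q\varphi]=\EE_\pi\varphi'$ for Lipschitz $\varphi$. Hence $\EE_\pi q=0$, $\EE_\pi[q(t-\mu_i)]=1$ and $\EE_\pi q^2\le1+B$. The projection of $q$ onto affine functions is thus $(t-\mu_i)/v_i$, and $r_i$ is this projection minus $q$. By Pythagoras, $1/v_i+\EE_\pi r_i^2\le1+B$. The variance inequality gives $v_i\le1$. For part 2, apply it twice:
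$\Var_\pi(h-t\,\EE_\pi h')\le\Var_\pi h'\le\EE_\pi|h''|^2$.
\end{proof}

\section{Linearity of Quantum Query Algorithms}

This section states three structural results about an arbitrary $T$-query algorithm in a $(B,\eta)$-regular model. They are proved in Appendices~\ref{app:pure}--\ref{app:invariance}.

\subsection{Smooth purification}

The output can be a discontinuous function of the responses. Its average over the noise nevertheless has a smooth purification.

\begin{theorem}[Smooth Purification]\label{thm:pure}
There are a Hilbert space $\cH$, containing the algorithm's registers as a tensor factor, and unit vectors $\Psi_0(z),\dots,\Psi_T(z)\in\cH$ for $z\in\RR^m$, with the following properties.
\begin{enumerate}
\item The reduced state of $\Psi_T(z)$ on the output register is $\EE[\rho(b)\mid z]$.
\item $\Psi_0$ is constant and $\Psi_k(z)=V_kO_k(z)\Psi_{k-1}(z)$. Here $V_k$ is a fixed unitary and $O_k(z)=\sum_i\ket i\bra i\otimes O_{k,i}(z_i)$ is unitary. Each $O_{k,i}$ and its derivative are $O(B)$-Lipschitz in operator norm.
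\item For all $k$ and $z$, we have $\sum_i\|\partial_i\Psi_k(z)\|^2=\tO(T)$.
\end{enumerate}
\end{theorem}

\subsection{Linear response}

The next theorem says that the output is nearly uncorrelated with any purely nonlinear functions of the hidden values $z_i$.

\begin{theorem}[Linear Response]\label{thm:response}
Let $x$ be Gaussian, and let $\sigma(b)$ be the output of a $T$-query algorithm on $\mathbb C^d$, for any $d$. Let $c_1,\dots,c_m\in\RR^d$ have norm at most one. Let $y:\RR^n\to\RR^d$ be affine and $1$-Lipschitz, with $\EE\|y(x)\|^2=\tO(n)$. Suppose that each $r_i(\cdot,\beta)$ is orthogonal to affine functions in $L^2(\pi_{i,\beta})$ and that $\sum_i\EE r_i(z_i,b_i)^2=\tO(n)$. Then
\[
\Bigl|\sum_{i=1}^m\EE\bigl[r_i(z_i,b_i)\,c_i^\top\sigma(b)\,y(x)\bigr]\Bigr|
=\tO(\eta T^{3/2}n).
\]
\end{theorem}

\subsection{Invariance principle}

It remains to remove the assumption that the signal is Gaussian.

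\begin{theorem}[Quantum Invariance Principle]\label{thm:invariance}
Replace the prior of a $(B,\eta)$-regular model by $\gamma$. The acceptance probability of any $T$-query algorithm changes by $\tO(\eta T^{3/2})$. For every $\epsilon\in(0,1)$, its overlap changes by at most $\epsilon+\tO(\eta T^{3/2})$.
\end{theorem}

\section{Optimal Quantum Algorithm for Generalized Linear Models}

We now give the algorithm and the formal statement of its optimality, and then specialize to several regression tasks.

\subsection{The quantum Gauss--Markov theorem}

Algorithm~\ref{alg:ridge} solves \eqref{eq:ridge} with a truncated geometric series. This is standard quantum linear algebra, and the solvers of \citet{cgj} could be used instead. We spell it out because the lower bound uses the same block-encodings.

\begin{algorithm}[htb]
\caption{$\mathsf{QWeightedRidge}(A,b,\epsilon)$}\label{alg:ridge}
\begin{algorithmic}[1]
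\REQUIRE A block-encoding of $A/B$, query access to $b$, and $\epsilon\in(0,1)$.
\ENSURE A quantum state on $\mathbb C^n$.
\STATE Choose $K,\Lambda=\tO(1)$ as in Appendix~\ref{app:main}, and set $B_0\gets1+B^3$.
\STATE Block-encode $N=I-A^\top WA/B^3$ and $L=B_0^{-1}\sum_{k=0}^{K-1}(1-1/B_0)^kN^k$.
\STATE Let $\bar g$ be $g$ clipped to $[-\Lambda,\Lambda]$. Block-encode $L_1=L\,(A^\top/B)\diag(\bar g/\Lambda)$.
\FOR{$\lceil2B^4\Lambda^2/\epsilon\rceil$ trials}
\STATE Apply the block-encoding of $L_1$ to $\mathbf 1/\sqrt m$. Measure whether the result lies in the block, and if so return it.
\ENDFOR
\STATE Return an arbitrary state.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Quantum Gauss--Markov Theorem]\label{thm:main}
For every $(B,\eta)$-regular model and every $\epsilon\in(0,1)$, the following hold.
\begin{enumerate}
\item Every $T$-query quantum algorithm has $\Phi\le\Phi^\star+\epsilon+\tO(\eta T^{3/2})$.
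\item Algorithm~\ref{alg:ridge} makes $\tO(1)$ queries to $b$ and $\tO(1)$ calls to the block-encoding of $A/B$. It has $\Phi\ge\Phi^\star-\epsilon-\tO(\eta)$.
\end{enumerate}
Moreover, with a Gaussian signal, the output of every $T$-query algorithm satisfies
\begin{equation}\label{eq:identity}
\frac1n\Bigl|\EE_\gamma[x^\top\rho\,x]-\EE_\gamma[\widehat x^\top\rho\,\widehat x]\Bigr|=\tO(\eta T^{3/2}).
\end{equation}
\end{theorem}

Equation~\eqref{eq:identity} describes suboptimal algorithms as well: their overlap with the signal is explained by their overlap with $\widehat x$. The proof is in Appendix~\ref{app:main}.

\subsection{Applications}

Consider labels $b_i\in\{\pm1\}$ with a common loss $f_i(t,\beta)=f(\beta t)$, as in logistic and probit regression. By symmetry, $\mu_i(\beta)=\beta\mu_0$ and $v_i(\beta)=1-\mu_0^2$, where $\mu_0$ is the mean of $\pi_{i,1}$. The weights are then constant. Theorem~\ref{thm:main} shows that the quadratic surrogate of \citet{rml}, without an intercept and with the right regularization, is the best choice.

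\begin{corollary}[Logistic and Probit Regression]
In a regular logistic or probit model with constant $B$ and $\eta=\tO(n^{-1/2})$, we have
\[
\widehat x\propto\bigl(A^\top A+(\mu_0^{-2}-1)I\bigr)^{-1}A^\top b.
\]
Exceeding the overlap $\Phi^\star$ by any constant requires $\tOm(n^{1/3})$ queries.
\end{corollary}

Next consider compressed sensing. Each $x_j$ is zero with probability $1-\alpha$, and otherwise is uniform on $\{\pm\alpha^{-1/2}\}$. The responses are $b=Ax+\tau\zeta$ with $\zeta$ standard Gaussian. We use the constrained form of the Lasso,
\[
x^{\rm lasso}\in\arg\min\{\|u\|_1:\|Au-b\|\le2\tau\sqrt m\}.
\]

\begin{corollary}[Lasso]\label{cor:lasso}
For every $\delta\in(0,1/4)$ there are constants $\alpha,\tau>0$ with the following property. Let $A$ be uniformly random with $m=\lfloor\delta n\rfloor$ orthonormal rows. With probability $1-o(1)$ over $A$, the expected fidelity of $x^{\rm lasso}$ with $x$ is at least $1-\delta$, while every quantum algorithm whose output has expected fidelity at least $3\delta$ with $x$, or with $x^{\rm lasso}$, makes $\tOm(n^{1/3})$ queries.
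\end{corollary}

Finally, we show that the exponent in Theorem~\ref{thm:main} cannot be improved.

\begin{theorem}[Tightness]\label{thm:tight}
Let $A=\left(\begin{smallmatrix}I\\ H\end{smallmatrix}\right)$ and let $x$ be Gaussian. Give the last $n$ responses standard Gaussian noise. Give the first $n$ a fixed common loss, convex with Lipschitz derivative, for which $\pi_{1,b_1}$ has nonzero third central moment with positive probability. This model is $(O(1),\sqrt{2/n})$-regular. There are a constant $c>0$ and an $\tO(n^{1/3})$-query algorithm with $\Phi\ge\Phi^\star+c$ for all large $n$.

The third-moment condition holds for the probit loss and for every non-Gaussian additive noise with such a loss, including Huber and $\gamma_p$ noise for $1\le p<2$.
\end{theorem}

The last two statements are proved in Appendix~\ref{app:applications}.

\appendix

\section{Proof of Theorem~\ref{thm:pure}}\label{app:pure}

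\paragraph{Step 1: A moving basis for one response.}
We drop the index $i$. Smoothness gives $f(z+t,\beta)\le f(z,\beta)-ts(z,\beta)+Bt^2/2$. Since $p(\cdot\mid z+t)$ integrates to one,
\begin{equation}\label{eq:subgaussian}
\EE\bigl[e^{ts(z,b)}\mid z\bigr]\le e^{Bt^2/2}\qquad(t\in\RR).
\end{equation}
In particular $\EE s=0$, $\EE s^2\le B$ and $\EE s^4=O(B^2)$.

Let $\chi(z)=\sqrt{p(\cdot\mid z)}$, a unit vector in $L^2(\nu)$. Then $\chi'=s\chi/2$ is orthogonal to $\chi$. For each $\beta$ and almost every $z$, we have $|\chi''|\le(B/2+s^2/4)\chi$. By Minkowski's inequality, $\chi'$ is $O(B)$-Lipschitz as a map into $L^2(\nu)$. Define
\[
G(z)=\ket{\chi'(z)}\bra{\chi(z)}-\ket{\chi(z)}\bra{\chi'(z)},
\qquad R'=GR,\quad R(0)=I.
\]
The operator $G$ is skew-adjoint and $G\chi=\chi'$. Hence $R(z)$ is unitary and $R(z)\chi(0)=\chi(z)$. Since $\|G\|\le\sqrt B$ and $G$ is $O(B)$-Lipschitz, both $R$ and $R'$ are $O(B)$-Lipschitz. A Lipschitz curve in a Hilbert space is differentiable almost everywhere. Applying this to $\chi'$ shows that $R''$ exists in operator norm outside a null set.

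\paragraph{Step 2: The purification.}
Let $\psi_k(b)$ be the pure state of the algorithm after $k$ queries and the fixed unitary $V_k$ that follows. Adjoin a cell $L^2(\nu_i)$ for each response, and set
\[
\Theta_k(z):\ b\mapsto\psi_k(b)\prod_i\chi_i(z_i,b_i),
\qquad
\Psi_k(z)=\Bigl(\bigotimes_iR_i(z_i)^{-1}\Bigr)\Theta_k(z).
\]
Property 1 is immediate, and $\Psi_0$ is constant. In the $k$-th query, $U_i(b_i)$ acts only on the workspace and cell $i$. Property 2 therefore holds with $O_{k,i}(t)=R_i(t)^{-1}U_iR_i(t)$.

\paragraph{Step 3: The gradient.}
Fix $z$ and $k$, and let $P_i=I-\ket{\chi_i}\bra{\chi_i}$ on cell $i$. We have $\partial_i\Theta_k=\frac12s_i\Theta_k$, where $s_i$ acts by multiplication. Since $(\frac12s_i-G_i)\chi_i=0$,
\[
\|\partial_i\Psi_k\|=\|(\tfrac12s_i-G_i)\Theta_k\|=\|(\tfrac12s_i-G_i)P_i\Theta_k\|.
\]
The vector $P_i\Theta_k$ is obtained from $\Theta_k$ by replacing $\psi_k$ with $\psi_k-\EE_i\psi_k$, where $\EE_i$ averages over $b_i$ given $z_i$.

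The function $\psi_k$ is a sum of terms that each depend on at most $k$ responses. Its orthogonal Efron--Stein decomposition $\sum_S\psi_{k,S}$ under the product law of $b$ therefore has only terms with $|S|\le k$. Thus
\[
\sum_i\|P_i\Theta_k\|^2=\sum_S|S|\,\EE\|\psi_{k,S}\|^2\le k.
\]
Also $\|\psi_k-\EE_i\psi_k\|\le2$ pointwise, so for every $\ell>0$,
\[
\|s_iP_i\Theta_k\|^2\le\ell^2\|P_i\Theta_k\|^2+4\,\EE\bigl[s_i^2\mathbf 1_{|s_i|>\ell}\bigr].
\]
By \eqref{eq:subgaussian}, some $\ell=\tO(1)$ makes the last term at most $1/m$. Summing over $i$ and using $\|G_i\|\le\sqrt B$ proves property 3.\qed

\section{Proof of Theorem~\ref{thm:response}}\label{app:response}

Let $u_1,\dots,u_m$ be the columns of $U=AA^\top-I$. This symmetric matrix has zero diagonal, entries at most $\eta$ in absolute value, and norm at most $B^2$. Write $D_i$ for the derivative in direction $u_i$ of $z$-space. Let $\Psi_k$ be the purification from Appendix~\ref{app:pure}, and put $\Psi=\Psi_T$.

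\begin{lemma}\label{lem:derivatives}
Whenever all $R_l''(z_l)$ exist,
\[
\|D_i\Psi\|=\tO(\eta T),\qquad
\sum_i\|D_i\Psi\|^2=\tO(T),\qquad
\sum_i\|D_i^2\Psi\|^2=\tO(\eta^2T^3),
\]
uniformly in $z$.
\end{lemma}

\begin{proof}
Because $O_k$ is block diagonal, $\|D_iO_k\|=O(B\eta)$. The product rule gives the first bound. For every $k$, Theorem~\ref{thm:pure} gives
\[
\sum_i\|D_i\Psi_k\|^2\le\|U\|^2\sum_l\|\partial_l\Psi_k\|^2=\tO(T),
\]
which includes the second bound. For the third, write
\[
V_k^{-1}D_i^2\Psi_k
=O_kD_i^2\Psi_{k-1}+2(D_iO_k)D_i\Psi_{k-1}+(D_i^2O_k)\Psi_{k-1}.
\]
Regard each term as a sequence indexed by $i$, with the $\ell_2$ norm. The middle term has norm $\tO(\eta\sqrt T)$. If $\Pi_l$ projects onto query index $l$, the last term has squared norm at most
\[
O(B^2)\sum_l\|\Pi_l\Psi_{k-1}\|^2\sum_iU_{li}^4=O(B^6\eta^2).
\]
Each query therefore increases $(\sum_i\|D_i^2\Psi_k\|^2)^{1/2}$ by $\tO(\eta\sqrt T)$, starting from zero.
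\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:response}]
Every $z_l$ is standard Gaussian, so Lemma~\ref{lem:derivatives} applies almost surely. Let $\Psi^{i,\beta}(z_{-i})$ be the purification of the algorithm with $b_i$ fixed to $\beta$ and cell $i$ omitted. By construction, $R_i(z_i)\Psi(z)$ is the function $\beta\mapsto\chi_i(z_i,\beta)\Psi^{i,\beta}(z_{-i})$. The derivative $D_i$ does not change $z_i$, so
\begin{equation}\label{eq:cell}
\EE\bigl[\|D_i^j\Psi^{i,b_i}\|^2\mid x\bigr]=\|D_i^j\Psi\|^2\qquad(j=1,2).
\end{equation}
The bound $\|D_i\Psi^{i,\beta}\|=\tO(\eta T)$ holds for every $\beta$, by the same product rule as before.

Fix $i$ and write $x=x_\perp+ta_i$ with $t=z_i$. The vector $x_\perp$ is independent of $(t,b_i)$. Given $x_\perp$ and $b_i=\beta$, the variable $t$ therefore has law $\pi_{i,\beta}$. As $t$ varies, $z_{-i}$ moves in direction $u_i$.

View $\Psi^{i,\beta}$ as a Hilbert--Schmidt operator $X(t)$ into $\mathbb C^d$, so that its reduced output state is $XX^*$. Then
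\[
h_i(t):=\EE\bigl[c_i^\top\sigma(b)y(x)\mid x,\ b_i=\beta\bigr]
=c_i^\top XX^*y(x_\perp+ta_i).
\]
Since $\|X\|_{\rm HS}=1$, $\|y'\|\le1$ and $y''=0$,
\[
|h_i''|\le2\bigl(\|X''\|_{\rm HS}+\|X'\|_{\rm HS}^2\bigr)\|y\|+4\|X'\|_{\rm HS}.
\]
Square this inequality and use $\|X'\|_{\rm HS}^4\le\tO(\eta^2T^2)\|X'\|_{\rm HS}^2$. Condition on $x$, apply \eqref{eq:cell}, and sum over $i$ with Lemma~\ref{lem:derivatives}. This gives
\[
\sum_i\EE|h_i''|^2=\tO(\eta^2T^3)\,\EE\|y\|^2+\tO(T)=\tO(\eta^2T^3n),
\]
where we used $\eta^2n\ge1$.

Given $(x_\perp,b_i)$, subtracting an affine function of $t$ from $h_i$ does not change the expectation of $r_ih_i$. Lemma~\ref{lem:scalar}(2) and Cauchy--Schwarz now give
\[
\Bigl|\sum_i\EE[r_ih_i]\Bigr|
\le\Bigl(\sum_i\EE r_i^2\Bigr)^{1/2}\Bigl(\sum_i\EE|h_i''|^2\Bigr)^{1/2}
=\tO(\eta T^{3/2}n).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:invariance}}\label{app:invariance}

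Case (a) of Definition~\ref{def:regular} needs no proof, so assume (b) or (c). In this appendix, $x$ has law $\gamma$ and $x'$ has the given prior $P$. Put $\kappa_j=\EE(x_j')^3$ and write
\[
(x_j')^2-1=\kappa_jx_j'+\omega_j(x_j').
\]
Then $\omega_j$ is orthogonal to $1$ and $x_j'$, and $\kappa_j^2+\EE\omega_j^2\le B$.

Call a unit vector $a\in\RR^n$, with coordinates $a(j)$, \emph{flat} if $|a(j)|\le2\eta$ and $|\kappa_ja(j)|\le2\sqrt B\eta^{3/2}$ for all $j$. The rows of $A$ are flat. So are the rows of $H$, because $\max_{i,j}|A_{ij}|\ge n^{-1/2}$.

\subsection{The transfer operator}

Let $\phi:\RR^n\to\cH$ be bounded and Lipschitz. Denote its coefficients in the orthonormal Hermite basis by $\widehat\phi(\alpha)$, and identify sets $S\subseteq[n]$ with zero-one multi-indices. Norms of functions are $L^2$ norms. We also use
\[
\|\phi\|_*^2:=\EE\|\phi\|^2+\sum_j\EE\|\partial_j\phi\|^2
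=\sum_\alpha(1+|\alpha|)\|\widehat\phi(\alpha)\|^2.
\]
With $\lambda=1-\eta$, define
\[
(\Gamma\phi)(x'):=\EE_x\Bigl[\phi(x)\prod_j(1+\lambda x_j'x_j)\Bigr]
=\sum_S\lambda^{|S|}\widehat\phi(S)(x')^S.
\]
The monomials $(x')^S$ are orthonormal, so $\Gamma:L^2(\gamma;\cH)\to L^2(P;\cH)$ is a contraction. It fixes constants and commutes with constant operators on $\cH$. Fix a flat $a$. On either space, let $Z$ be multiplication by the linear form $\ip a\cdot$.

\begin{lemma}\label{lem:linear}
We have $\|(Z\Gamma-\Gamma Z)\phi\|=O(\sqrt B\eta)\|\phi\|_*$.
\end{lemma}

\begin{proof}
For scalars $t,t'$,
\[
(t'-t)(1+\lambda t't)=\eta(t'-t)+\lambda((t')^2-1)t-\lambda t'(t^2-1).
\]
It follows that $(Z\Gamma-\Gamma Z)\phi$ equals
\begin{align*}
\sum_j\sum_{S\not\ni j}a(j)\lambda^{|S|}(x')^S\Bigl\{&
\eta x_j'\widehat\phi(S)-\eta\widehat\phi(S+e_j)+\lambda\kappa_jx_j'\widehat\phi(S+e_j)\\
&+\lambda\omega_j(x_j')\widehat\phi(S+e_j)-\sqrt2\lambda x_j'\widehat\phi(S+2e_j)\Bigr\}.
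\end{align*}
We bound the squared norms of these five sums in order, collecting equal monomials and applying Cauchy--Schwarz.
\begin{enumerate}
\item The first is at most $\eta^2\sum_J|J|\sum_{j\in J}a(j)^2\|\widehat\phi(J-e_j)\|^2\le\eta^2\|\phi\|_*^2$.
\item The second is at most $\eta^2\sum_S\sum_{j\notin S}\|\widehat\phi(S+e_j)\|^2\le\eta^2\|\phi\|_*^2$.
\item The third is at most $4B\eta^3\sum_J|J|^2\lambda^{2|J|}\|\widehat\phi(J)\|^2\le4B\eta^2\|\phi\|_*^2$, since $k\lambda^{2k}\le1/\eta$.
\item The functions $\omega_j(x_j')(x')^S$ with $j\notin S$ are pairwise orthogonal. The fourth is therefore at most $4B\eta^2\|\phi\|_*^2$.
\item The fifth is at most $8\eta^2\sum_J|J|\sum_{j\in J}\|\widehat\phi(J+e_j)\|^2\le8\eta^2\|\phi\|_*^2$, since the multi-indices $J+e_j$ with $j\in J$ are all distinct.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:query}
Let $Q(t)$ be a unitary-valued function on $\RR$ with an $O(B)$-Lipschitz derivative. Then
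\[
\|(Q(Z)\Gamma-\Gamma Q(Z))\phi\|=\tO(\eta)\|\phi\|_*.
\]
\end{lemma}

\begin{proof}
First let $E(t)$ be a bounded operator-valued function with Fourier support in $[-M,M]$. Put
\[
t_l=\frac{\pi l}M,\qquad
\alpha_l(s)=\frac{E(s)-E(t_l)}{s-t_l},\qquad
\beta_l(t)=\frac{\sin(Mt-\pi l)}{Mt-\pi l}\qquad(l\in\mathbb Z).
\]
For fixed $s$, each matrix element of $(E(s)-E(t))/(s-t)$ is square-integrable and entire of exponential type at most $M$ in $t$. The Shannon sampling theorem gives
\begin{equation}\label{eq:sampling}
E(s)-E(t)=\sum_l\alpha_l(s)\,(s-t)\,\beta_l(t).
\end{equation}
Bernstein's inequality $\|E'\|_\infty\le M\|E\|_\infty$ yields
$\|\alpha_l(s)\|\le\|E\|_\infty\min\{M,2/|s-t_l|\}$. Hence $\sum_l\|\alpha_l(s)\|^2=O(M^2\|E\|_\infty^2)$. The $\beta_l(t)$ are the Fourier coefficients of $u\mapsto e^{\mathrm iMtu}$ on $[-1,1]$. By Parseval, $\sum_l\beta_l^2=1$ and $\sum_l(\beta_l')^2=M^2/3$.

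Insert \eqref{eq:sampling} into the integral that defines $\Gamma$. Dominated convergence gives
\[
(E(Z)\Gamma-\Gamma E(Z))\phi=\sum_l\alpha_l(Z)(Z\Gamma-\Gamma Z)\beta_l(Z)\phi.
\]
By Cauchy--Schwarz, Lemma~\ref{lem:linear} and the product rule, its norm is at most
\begin{equation}\label{eq:band}
O(\sqrt B\eta M)\|E\|_\infty\Bigl(\sum_l\|\beta_l(Z)\phi\|_*^2\Bigr)^{1/2}
=O(\sqrt B\eta M)\|E\|_\infty\bigl(\|\phi\|_*+M\|\phi\|\bigr).
\end{equation}

Now fix an even Schwartz function $k$ with integral one and Fourier support in $[-1,1]$. Let $Q_j$ be the convolution of $Q$ with $2^jk(2^j\,\cdot)$. Taylor's theorem gives $\|Q-Q_j\|_\infty=O(B4^{-j})$. Set $J=\lceil\log_2(1/\eta)\rceil$. Apply \eqref{eq:band} to $Q_0$ with $M=1$, and to $Q_j-Q_{j-1}$ with $M=2^j$ for $1\le j\le J$. Each of these $O(\log n)$ terms contributes $O(B^{3/2}\eta)\|\phi\|_*$. The remainder $Q-Q_J$ contributes $O(B\eta^2)\|\phi\|$.
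\end{proof}

\subsection{Completing the proof}

Let $\phi_k(x)=\Psi_k(Ax)$ as an element of $L^2(\gamma;\cH)$, and let $\phi_k^P$ be the same function in $L^2(P;\cH)$. By Theorem~\ref{thm:pure} and $\|A\|\le B$, we have $\|\phi_k\|_*=\tO(\sqrt T)$. Apply Lemma~\ref{lem:query} to the component of $\phi_{k-1}$ with query index $i$, taking $a=a_i$. These components are orthogonal, so adding the squared bounds gives
\[
\|(O_k\Gamma-\Gamma O_k)\phi_{k-1}\|=\tO(\eta\sqrt T).
\]
We have $\phi_0^P=\Gamma\phi_0$ and
\[
\phi_k^P-\Gamma\phi_k
=V_kO_k(\phi_{k-1}^P-\Gamma\phi_{k-1})+V_k(O_k\Gamma-\Gamma O_k)\phi_{k-1}.
\]
Therefore $\Delta:=\|\phi_T^P-\Gamma\phi_T\|=\tO(\eta T^{3/2})$. For any fixed projector $\Pi$, contractivity gives $\|\Pi\phi_T^P\|\le\|\Pi\phi_T\|+\Delta$. Applying this also to $I-\Pi$ shows that the two acceptance probabilities differ by at most $2\Delta$.

To compare overlaps, append a test to the circuit. Apply $H$ to the output register. Controlled on its index $l$, rotate a new qubit through the angle $\theta(Hx)_l$, where $0<\theta\le1$. Accept if the index register is in the uniform superposition and the qubit is $1$. This rotation is one more smooth query along flat vectors, so the preceding bound still applies.

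Under either prior, the test accepts with probability $\theta^2\EE[\widetilde x^\top\rho\widetilde x]/n$, where $\widetilde x=H^\top\sin(\theta Hx)/\theta$. We have $\|\widetilde x\|\le\|x\|$. Since $|\sin t-t|\le t^2$ and $\EE(Hx)_l^4\le B$, we also have $\EE\|\widetilde x-x\|^2\le B\theta^2n$. The acceptance probability divided by $\theta^2$ is thus within $2\theta\sqrt B$ of the overlap. Taking $\theta=\epsilon/(4\sqrt B)$ finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Until the last paragraph, the signal is Gaussian. Set
\[
M=I+A^\top WA,\qquad \xi=Mx-A^\top g=M(x-\widehat x).
\]

\paragraph{Step 1: The normal equations hold against fast algorithms.}
Let $\sigma$ and $y$ be as in Theorem~\ref{thm:response}, and let $C:\RR^n\to\RR^d$ be a fixed contraction. We claim that
\begin{equation}\label{eq:normal}
\bigl|\EE[(C\xi)^\top\sigma(b)y(x)]\bigr|=\tO(\eta T^{3/2}n).
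\end{equation}
Let $s$ and $r$ have entries $s_i(z_i,b_i)$ and $r_i(z_i,b_i)$, with $r_i$ from Lemma~\ref{lem:scalar}. Then
\[
\xi=(x-A^\top s)+A^\top r.
\]
The first summand is minus the gradient of the log-density of $x$ given $b$. Let $Y$ be the linear part of $y$. Integration by parts for fixed $b$ gives
\[
\bigl|\EE[(x-A^\top s)^\top C^\top\sigma y]\bigr|
=\bigl|\EE\operatorname{Tr}(C^\top\sigma Y)\bigr|\le1.
\]
The second summand is covered by Theorem~\ref{thm:response} with $c_i=Ca_i$, since $\sum_i\EE r_i^2\le m(1+B)=\tO(n)$. This proves \eqref{eq:normal}.

\paragraph{Step 2: Block-encoding the inverse.}
The first block column of a block-encoding of $A/B$ is an isometry $J$ whose top block is $A/B$. Hence
\[
N=J^*\diag(I-W/B,\ I)\,J
\]
is block-encoded with one query. Since $M=B_0I-(B_0-1)N$ and $\|N\|\le1$, the symmetric matrix $L$ in Algorithm~\ref{alg:ridge} satisfies
\[
\|L-M^{-1}\|\le(1-1/B_0)^K.
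\]
Its coefficients sum to at most one, so it can be block-encoded with at most $K^2$ queries.

We have $|g_i|\le(1+B)|\mu_i(b_i)|$ and $\mu_i(b_i)=\EE[z_i\mid b_i]$. By Jensen's inequality, $\EE e^{t\mu_i(b_i)}\le e^{t^2/2}$. Thus $g$, $\widehat x$ and $\xi$ all have expected squared norm $\tO(n)$, and the entries of $g$ have Gaussian tails. We can therefore choose $K,\Lambda=\tO(1)$, with $\Lambda\geq1$, so that the vector $\bar x:=LA^\top\bar g=B\Lambda L_1\mathbf 1$ satisfies
\begin{equation}\label{eq:truncation}
\EE\|\bar x-\widehat x\|^2\le1/n,
\qquad
\EE\|L\xi-(x-\widehat x)\|^2\le1/n.
\end{equation}

\paragraph{Step 3: Proof of \eqref{eq:identity}.}
Since $\rho$ is Hermitian,
\[
x^\top\rho x-\widehat x^\top\rho\widehat x=\operatorname{Re}\bigl[(x-\widehat x)^\top\rho(x+\widehat x)\bigr].
\]
By \eqref{eq:truncation} and Cauchy--Schwarz, the expectation of this expression is within $\tO(1)$ of the real part of
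\begin{equation}\label{eq:twoterms}
\EE[\xi^\top L\rho\,x]+B\Lambda\,\EE[\xi^\top L\rho L_1\mathbf 1].
\end{equation}
Let $L_2\in\{I,L_1\}$. Prepare $\rho$ and a control qubit $\ket+$. On control $0$, apply the block-encoding of $L$. On control $1$, apply that of $L_2^\top$. The resulting density matrix $\sigma$ costs $T+\tO(1)$ queries and has $\frac12L\rho L_2$ as a fixed submatrix.

Both expectations in \eqref{eq:twoterms} therefore have the form \eqref{eq:normal}, up to a factor of two. Here $C$ is a coordinate embedding, and $y$ is a coordinate embedding of $x$ or of $\mathbf 1$. This proves \eqref{eq:identity}.

\paragraph{Step 4: Optimality.}
Since $\widehat x^\top\rho\widehat x\le\|\widehat x\|^2$, equation \eqref{eq:identity} gives $\Phi\le\Phi^\star+\tO(\eta T^{3/2})$.

A trial of Algorithm~\ref{alg:ridge} returns $\bar x/\|\bar x\|$ with probability $p=\|\bar x\|^2/(B^2\Lambda^2m)$. Its output after $k=\lceil2B^4\Lambda^2/\epsilon\rceil$ trials satisfies
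\[
\|\bar x\|^2-\bar x^\top\rho\bar x
\le B^2\Lambda^2m\,p(1-p)^k
\le\frac{B^4\Lambda^2n}k\le\frac{\epsilon n}2.
\]
It uses $\tO(1)$ queries and calls to the block-encoding. Equations \eqref{eq:truncation} and \eqref{eq:identity} give $\Phi\ge\Phi^\star-\epsilon/2-\tO(\eta)$.

Finally, Theorem~\ref{thm:invariance} with error $\epsilon/2$ transfers both bounds to the given prior.\qed

\section{Applications}\label{app:applications}

\begin{proof}[Proof of Corollary~\ref{cor:lasso}]
With probability $1-o(1)$, all entries of $A$ are $O(\sqrt{\log n/n})$. The model is then regular by case (b), with constant $B$ and $\eta=\tO(n^{-1/2})$. Gaussian noise gives $w_i=\tau^{-2}$ and $g_i=\tau^{-2}b_i$. Since $AA^\top=I$,
\[
\widehat x=\frac{A^\top b}{1+\tau^2},\qquad
\Phi^\star=\frac{m}{n(1+\tau^2)}\le\delta.
\]

We use two standard facts. First, for a small enough constant $\alpha=\alpha(\delta)$, with probability $1-o(1)$ the matrix $\sqrt{n/m}\,A$ preserves the squared norms of all $4\alpha n$-sparse vectors within a factor $1\pm0.2$ \citep{bddw}. Second, for a matrix with this property, $\ell_1$ minimization with residual tolerance $e$ recovers every $2\alpha n$-sparse vector to error $O(e)$ whenever the noise has norm at most $e$ \citep{candes}.

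Consequently, $\|x^{\rm lasso}-x\|=O(\tau\sqrt n)$ with probability $1-o(1)$. Choose $\tau$ so small that the two normalized states are then within trace distance $\delta/2$. This proves the first assertion. Expected fidelity $3\delta$ with either state implies $\Phi\ge2\delta$ for large $n$. Apply Theorem~\ref{thm:main} with $\epsilon=\delta/2$.
\end{proof}

The matching algorithm uses the following subroutine.

\begin{lemma}[Squaring Amplitudes]\label{lem:square}
Suppose that a unitary $S$ prepares a real unit vector $\psi$ with $\|\psi\|_\infty\le n^{-1/2}$. Let $k,t$ be positive integers with $\delta:=(2t+1)\sqrt{k/n}\le1/2$. With $O(k+t)$ uses of $S^{\pm1}$, one can block-encode a vector within distance $O(\delta^3)$ of $\delta\sqrt n\,\psi\circ\psi$.
\end{lemma}

\begin{proof}
Prepare $k+1$ copies of $\psi$ in registers $0,\dots,k$. Controlled on the contents $I=(i_1,\dots,i_k)$ of the last $k$ registers, apply $t$ Grover iterations to register $0$. These iterations reflect about $\psi$ and mark the entries of $I$. The marked mass is $\sin^2\theta_I\le k/n$, and every marked amplitude is multiplied by
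\[
\frac{\sin((2t+1)\theta_I)}{\sin\theta_I}=(2t+1)(1+O(\delta^2)).
\]
Replacing this factor by $2t+1$ changes the marked component by $O(\delta^3)$ in norm.

Project onto the strings in which $i_0=i_l$ for exactly one $l\in[k]$. Apply the injective map $(i_0,I)\mapsto(i_0,l,I_{-l})$, where $I_{-l}$ omits position $l$. Project $l$ onto the uniform superposition. Using $S^{-1}$, project the remaining $k-1$ samples onto $\psi^{\otimes(k-1)}$. Up to error $O(\delta^3)$, the result is
\[
(2t+1)\sqrt k\sum_i\psi_i^2(1-\psi_i^2)^{k-1}\ket i.
\]
The claim follows because $(1-\psi_i^2)^{k-1}=1-O(\delta^2)$ and $\sqrt n\|\psi\circ\psi\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Regularity follows from $\|A\|=\sqrt2$ and the bound on the entries of $H$. Let $b^{(2)}$ consist of the last $n$ responses. Then $y:=H^\top b^{(2)}=x+\zeta$, where $\zeta$ is an independent standard Gaussian vector. The triples $(x_j,y_j,b_j)$ for $j\in[n]$ are i.i.d.

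\paragraph{A better estimator.}
Equation~\eqref{eq:ridge} gives
\[
\widehat x_j=\frac{\mu(b_j)+v(b_j)y_j}{1+v(b_j)}.
\]
Given $b_j$, this is the best affine predictor of $x_j$ from $y_j$. Thus $\Phi^\star=\EE\widehat x_1^2=1-\EE(x_1-\widehat x_1)^2$. Let $\kappa(\beta)$ be the third central moment of $\pi_{1,\beta}$. Substituting $x_j-\widehat x_j=(x_j-\mu-v\zeta_j)/(1+v)$ shows that
\[
\EE[(x_j-\widehat x_j)y_j^2\mid b_j]=\frac{\kappa(b_j)}{1+v(b_j)}.
\]
For a small constant $c_0>0$, the estimator $q_j=\widehat x_j+c_0\operatorname{sgn}(\kappa(b_j))y_j^2$ therefore has strictly smaller mean squared error. Consequently,
\begin{equation}\label{eq:gain}
\frac{(\EE x_1q_1)^2}{\EE q_1^2}\ge1-\EE(x_1-q_1)^2>\Phi^\star.
\end{equation}
None of these quantities depends on $n$.

\paragraph{Preparing the estimator.}
Let $\ell=\log n$. With probability $1-o(1)$, all of $|b_j^{(2)}|$, $|y_j|$ and $|\mu(b_j)|$ are at most $\ell$. We work on this event. One query, followed by $H^\top$ on the first block, prepares the unit vector
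\[
\psi=\frac1{\sqrt n}\Bigl(y/\ell,\ \bigl(\sqrt{1-(b_j^{(2)}/\ell)^2}\bigr)_{j\in[n]}\Bigr).
\]
It satisfies $\|\psi\|_\infty\le n^{-1/2}$. Apply Lemma~\ref{lem:square} with $k=\lceil n^{1/3}\rceil$ and $t=\lceil n^{1/3}/\ell^2\rceil$, so that $\delta=\Theta(\ell^{-2})$. The first block of the result is
\[
\frac{\delta}{\ell^2\sqrt n}\,(y\circ y+e),
\qquad \|e\|=O(\delta^2\ell^2\sqrt n)=o(\sqrt n).
\]
One further query multiplies coordinate $j$ by $\operatorname{sgn}\kappa(b_j)$. The vector $\widehat x/(2\ell\sqrt n)$ can be block-encoded with $O(1)$ queries by its formula above. A linear combination thus block-encodes
\[
\Theta(\ell^{-4})\,n^{-1/2}(q+e'),\qquad\|e'\|=o(\sqrt n),
\]
with $O(n^{1/3})$ queries.

By the law of large numbers, $\|q\|^2/n\to\EE q_1^2>0$ and $\ip xq/n\to\EE x_1q_1$ in probability. Polylogarithmically many trials therefore return the normalized vector with probability $1-o(1)$. Its overlap is at least the left side of \eqref{eq:gain}, less $o(1)$.

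\paragraph{The third-moment condition.}
For the probit loss, $x_1$ given $b_1=1$ is distributed as $(|\zeta_1|+\zeta_2)/\sqrt2$ for independent standard Gaussians $\zeta_1,\zeta_2$. This law has nonzero third central moment.

For additive noise with density $h$, the noise given $b_1=\beta$ has density proportional to $e^{\beta u-u^2/2}h(u)$. Its third central moment, which is $-\kappa(\beta)$, is the third derivative of the analytic function
\[
\beta\longmapsto\log\int e^{\beta u-u^2/2}h(u)\,du.
\]
If it vanished almost everywhere, this function would be quadratic. Then $e^{-u^2/2}h(u)$ would be proportional to a Gaussian density, and $h$ would be Gaussian as well.
\end{proof}

\end{document}
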